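# The Random Code Capacity of the Unconstrained Arbitrarily Varying Relay Channel Equals Its Compound Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the arbitrarily varying relay channel with finite alphabets and no input or state constraints, we prove that the random code capacity equals the capacity of the compound relay channel whose state is i.i.d. with an unknown distribution. This gives an exact multi-letter formula, which remains valid if the jammer knows the message and all past channel inputs and outputs. We also tighten both single-letter bounds of Pereg and Steinberg, strictly on explicit examples, and obtain single-letter random code capacities for three classes of channels.

## I. Introduction

In van der Meulen's relay channel [1], a third terminal assists a sender by transmitting functions of its own past observations. The basic achievable rates and the cutset bound are due to Cover and El Gamal [2]. The cutset bound is tight for degraded channels [2], semi-deterministic channels [3], channels with orthogonal sender components [4], and Kim's deterministic class [5]. It is loose in general [6], and the capacity remains unknown. A formula proposed in 2026 [7] was refuted in [8].

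The arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian [9] has a state that a jammer selects anew for each symbol. Against random codes for a point-to-point AVC, an i.i.d. state is as harmful as any state sequence. Ahlswede's Robustification Technique [11] explains this: randomly permuting the symbols of a good compound channel code gives a good AVC code. A relay code cannot be permuted in this way, because the relay must receive a symbol before reacting to it.

Pereg and Steinberg [12] studied the arbitrarily varying relay channel (AVRC) by permuting within the blocks of one particular block Markov code. Their main theorem places the random code capacity between a partial decode-forward bound and a cutset bound. They treat Gaussian and primitive versions in [13]. To our knowledge, the bounds of [12] are still the best available for the general AVRC. Kosut and Kliewer [14] showed that independent point-to-point AVC links in a network can often be replaced by bit pipes, but a general relay channel does not split into such links.

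We prove the following for finite alphabets, with no input or state constraints.

1. The random code capacity of every AVRC equals its compound capacity over all i.i.d. states (Theorem 4). This holds even if the jammer knows the message and the past signals. The same proof equates the random code capacity regions of arbitrarily varying and compound memoryless networks (Corollary 5).
2. Both bounds of [12] can be replaced by tighter single-letter bounds. In Example 1, which has an integer parameter $r\ge3$, the earlier bounds are $0$ and at least $r-\frac14$, while the new ones coincide at $\frac r2+1$.
3. The random code capacity can be strictly below the capacity of the worst averaged relay channel (Example 1). Hence no converse for ordinary relay channels, including [6], determines it when applied to one state distribution at a time.
4. Arbitrarily varying versions of the classes in [3], [4], [5] have single-letter random code capacities (Corollary 7). In the first class the relay observation is free of the state. In the other two, the orthogonal parts have separate state components.

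Our general formula is multi-letter, and we do not claim that the single-letter bounds always meet. With one state, that would solve the ordinary relay problem.

The main step is a robustification technique that respects causality and applies to any code. It runs many copies of the code simultaneously, at widely different speeds. Protecting parallel copies by an outer code is the stacking method of [15], also used in [14]. The fact that every sequence is locally homogeneous at most scales is the local repetition lemma of Feige, Koren and Tennenholtz [16]; see also Drucker [17]. Our contribution is the schedule that turns this fact into a coding theorem.

Our lower bound combines partial decoding with compression, as in [2, Theorem 7] and in noisy network coding [18], [19]. The relay adapts to its channel measurements, an idea used for composite channels by Behboodi and Piantanida [20]. Its compression uses the exponential sampling rule of Li and El Gamal [21].

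## II. Definitions

### A. Notation

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We write $\mathcal P(\mathcal S)$ for the set of pmfs on $\mathcal S$, and $[1:n]=\{1,\dots,n\}$. The type of a sequence is its empirical distribution. Unless stated otherwise, $q$ ranges over all of $\mathcal P(\mathcal S)$.

### B. Channel Description

The channel is memoryless with transition law $W(y,y_1|x,x_1,s)$. The sender transmits $x$, the relay transmits $x_1$ and receives $y_1$, the destination receives $y$, and $s$ is the state. Put

$$W_q(y,y_1|x,x_1)=\sum_s q(s)W(y,y_1|x,x_1,s),\qquad V_q(y_1|x,x_1)=\sum_yW_q(y,y_1|x,x_1).$$

Thus $W_q$ is an ordinary relay channel, whose capacity we denote by $C(W_q)$, and $V_q$ is the part of it that the relay can measure. Let $\mathcal V=\{V_q:q\in\mathcal P(\mathcal S)\}$. A subscript $q$ on an information quantity means that it is computed under $W_q$.

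We compare three models, in increasing order of the jammer's power.

- In the *compound relay channel* $\mathcal L^{\mathcal P}$, the states are i.i.d. with an unknown pmf $q$.
- In the *AVRC* $\mathcal L$, the state sequence is arbitrary and is fixed before the message is drawn.
- In $\mathcal L^{\rm obs}$, the jammer chooses $S_i$, possibly at random, knowing the message and $(X^{i-1},X_1^{i-1},Y^{i-1},Y_1^{i-1},S^{i-1})$.

### C. Coding

**Definition 1 (Code and capacity).** A code of length $n$ and rate $R$ has a uniform message $M$ with at least $2^{nR}$ values. It consists of an encoder $X^n=f(M)$, a relay strategy $f_1^n$ with $X_{1,i}=f_{1,i}(Y_1^{i-1})$, and a decoder $g(Y^n)$. A rate is achievable if, for every $\varepsilon>0$ and all large $n$, some code of that rate has $\Pr(g(Y^n)\ne M)\le\varepsilon$ against every jammer in the model. The capacity $\mathbb C(\cdot)$ is the supremum of the achievable rates.

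**Definition 2 (Random code).** A random code is a code selected by a random variable $\Gamma$, which is independent of $M$ and known to the three terminals. The jammer knows its distribution but is not given its value. The error probability is averaged over $\Gamma$, and the resulting capacity is denoted by $\mathbb C^\star(\cdot)$.

## III. Main Results – General AVRC

For an input pmf $p=p(x,x_1)$, let

$$c_q(p)=\min\{I_q(X,X_1;Y),\ I_q(X;Y,Y_1|X_1)\}.$$

Each of these two cut values is concave in $p$ and convex in $q$. The theorem to be improved, [12, Theorem 4], states that $\mathsf R_{DF}\le\mathbb C^\star(\mathcal L)\le\mathsf R_{CS}$, where

$$\mathsf R_{DF}=\sup_{p(u,x,x_1)}\Big[\min\big\{\min_qI_q(U,X_1;Y),\ \min_qI_q(U;Y_1|X_1)\big\}+\min_qI_q(X;Y|U,X_1)\Big],$$

$$\mathsf R_{CS}=\min_q\max_pc_q(p).$$

### A. The Compound Relay Channel

A relay strategy $f_1^k$ and an i.i.d. state with pmf $q$ define a point-to-point channel from $X^k$ to $Y^k$. Let

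$$\mathsf R_\infty=\sup_{k\ge1}\ \frac1k\max_{p(x^k),\,f_1^k}\ \min_{q\in\mathcal P(\mathcal S)}I_q(X^k;Y^k).\tag{1}$$

**Lemma 1.** We have $\mathbb C(\mathcal L^{\mathcal P})=\mathbb C^\star(\mathcal L^{\mathcal P})=\mathsf R_\infty$. Moreover, if an encoder and a relay strategy of length $n$ are selected by $\Gamma$, independently of $M$, then

$$\inf_qI_q(M;Y^n|\Gamma)\le n\mathsf R_\infty.\tag{2}$$

This is a routine consequence of the compound channel coding theorem; see Appendix A.

Our single-letter bounds reflect what the transmitters can learn. The sender learns nothing about $q$, and the relay learns only $V_q$. The upper bound is

$$\mathsf R_{\rm up}=\sup_{p(x)}\ \inf_{V\in\mathcal V}\ \max_{p(x_1|x)}\ \min_{q:\,V_q=V}c_q(p).\tag{3}$$

For the lower bound, fix finite auxiliary alphabets $\mathcal T,\mathcal U,\hat{\mathcal Y}_1$ and a pmf $p(t,u,x)$. A *relay setting* is a pair $\theta=\big(p(x_1|t),\,p(\hat y_1|t,u,x_1,y_1)\big)$. Under the distribution

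$$p(t,u,x)\,p(x_1|t)\,W_q(y,y_1|x,x_1)\,p(\hat y_1|t,u,x_1,y_1),\tag{4}$$

put $\Delta=I_q(Y_1;\hat Y_1|T,U,X,X_1,Y)$ and

$$\begin{aligned}
A_0&=I_q(U;Y_1|T,X_1),& A_1&=I_q(X;Y,\hat Y_1|T,U,X_1),\\
A_2&=I_q(X,X_1;Y|T,U)-\Delta,\qquad& A_3&=I_q(X,X_1;Y)-\Delta.
\end{aligned}$$

A *policy* assigns a setting $\theta_V$ to each $V\in\mathcal V$. Define

$$\mathsf R_{\rm low}=\sup\ \min\Big\{\inf_qA_0+\inf_q\min\{A_1,A_2\},\ \ \inf_qA_3\Big\}.\tag{5}$$

The supremum is over the auxiliary alphabets, $p(t,u,x)$ and the policy, and each $A_i$ is evaluated at $(q,\theta_{V_q})$.

**Lemma 2.** We have $\mathsf R_{DF}\le\mathsf R_{\rm low}\le\mathbb C(\mathcal L^{\mathcal P})\le\mathsf R_{\rm up}\le\mathsf R_{CS}$.

Appendix B contains the proof. Two constant policies will be useful. Taking $X_1=T$ and $\hat Y_1$ constant gives, for every $p(u,x,x_1)$,

$$\mathsf R_{\rm low}\ge\min\Big\{\min_qI_q(X,X_1;Y),\ \min_qI_q(U;Y_1|X_1)+\min_qI_q(X;Y|U,X_1)\Big\}.\tag{6}$$

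If $Y_1$ is a function of $(X,X_1,Y)$, then taking $T,U$ constant and $\hat Y_1=Y_1$ gives $\Delta=0$, so that

$$\mathsf R_{\rm low}\ge\min_qc_q(p)\qquad\text{for every product pmf }p(x)p(x_1).\tag{7}$$

### B. The AVRC

#### 1) Random Code Capacity

A compound channel code may rely on the state distribution staying fixed. For example, the relay in Lemma 2 estimates $V_q$ once and trusts the estimate afterwards. The next lemma makes every reliable compound channel code robust, whatever its structure.

**Lemma 3 (Causal robustification).** Let $0<\varepsilon<\frac18$. Suppose that a code of length $k$ with $K$ messages has error probability at most $\varepsilon$ over $\mathcal L^{\mathcal P}$. Then every positive rate

$$R<\frac{(1-8\varepsilon)\log K-1}{k}$$

is achievable by random codes over $\mathcal L^{\rm obs}$. The error probability decays exponentially in the blocklength, uniformly over messages and jammers.

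The construction is in Appendix C. It yields our main result, proved in Appendix D.

**Theorem 4.** For every AVRC with finite alphabets and no input or state constraints,

$$\mathbb C^\star(\mathcal L)=\mathbb C^\star(\mathcal L^{\rm obs})=\mathbb C(\mathcal L^{\mathcal P})=\mathsf R_\infty.\tag{8}$$

In particular,

$$\mathsf R_{DF}\le\mathsf R_{\rm low}\le\mathbb C^\star(\mathcal L)\le\mathsf R_{\rm up}\le\mathsf R_{CS}.\tag{9}$$

Unlike its point-to-point counterpart, (8) does not hold separately for each state type. Consider two noiseless binary hops with no direct link, where state $s\in\{1,2\}$ erases hop $s$. Under uniform i.i.d. states, decode-forward achieves every rate below $\frac12$. The sequence of $n/2$ ones followed by $n/2$ twos also has uniform type, yet it lets no information through.

Lemma 3 does not depend on the three-terminal topology. By a *network* we mean finitely many nodes joined by a state-dependent memoryless channel, with finitely many independent uniform messages. Each message is available at some nodes and demanded by others. A node's input depends on its messages, its past outputs and $\Gamma$, which all nodes share. The three jammer models are defined as before.

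**Corollary 5.** For every network with finite alphabets and no input or state constraints, the closure of the set of rate tuples achievable by random codes is the same in the three jammer models.

Appendix E gives the required changes to the proof.

#### 2) Deterministic Code Capacity

Suppose that the marginal AVCs $\{W(y_1|x,a,s)\}$ and $\{W(y|x,a',s)\}$, both with input $x$, have positive deterministic code capacities for some fixed $a,a'\in\mathcal X_1$. Pereg and Steinberg [12, Lemma 6] showed, using Ahlswede's elimination argument [10], that then $\mathbb C(\mathcal L)=\mathbb C^\star(\mathcal L)$. Theorem 4 therefore gives the following.

**Corollary 6.** Under this positivity condition, $\mathbb C(\mathcal L)=\mathbb C(\mathcal L^{\mathcal P})=\mathsf R_\infty$.

#### 3) Examples

In both examples, $r\ge3$ is an integer, $\mathcal S=\{0,1\}$, and $q$ is identified with $\Pr(S=1)$. The calculations are in Appendix F.

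**Example 1.** Let $X=(X',X'')$, where one component is $0$ and the other lies in $[1:2^r]$. Let $X_1\in\{0,1\}^{r^2}$, and let $Z$ be independent noise, uniform modulo $2^r+1$. The outputs are

$$Y_1=X''+Z\bmod(2^r+1),\qquad Y=\begin{cases}(0,Z,X_1),&S=0,\\ (1,Z,X'),&S=1.\end{cases}$$

The sender must divide its symbols between two routes without knowing which is open. We have

$$\mathsf R_{DF}=0,\qquad \mathsf R_{\rm low}=\mathbb C^\star(\mathcal L)=\mathsf R_{\rm up}=\frac r2+1,\qquad \mathsf R_{CS}\ge\inf_qC(W_q)\ge r-\frac14.$$

Both outer inequalities in (9) are therefore strict, and $\mathbb C^\star(\mathcal L)<\inf_qC(W_q)$.

**Example 2.** Let $X\in\{0,1\}^{r^2}$ and $X_1\in\{0,1\}^{r^2}\cup\{*\}$, where $*$ means that the relay listens. Put $(a_0,d_0)=(r,r^2)$ and $(a_1,d_1)=(r^2,r)$. Both outputs include $S$. If $X_1=*$, the relay also receives the first $a_S$ bits of $X$, and the destination receives $*$. Otherwise, the relay receives nothing more, and the destination receives the first $d_S$ bits of $X_1$. For this half-duplex channel,

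$$\mathsf R_{DF}\le\max_p\min_qc_q(p)\le\frac{r+1}2,\qquad \mathsf R_{\rm low}=\mathbb C^\star(\mathcal L)=\mathsf R_{CS}>r-1.$$

By (12) below, $\max_p\min_qc_q(p)$ limits every code whose time-averaged input pmf does not depend on $q$. Adapting to the jammer thus nearly doubles the rate for large $r$, although the state is arbitrary and the relay sees it only after acting.

### C. AVRCs with Deterministic or Orthogonal Components

When $\mathcal S=\mathcal S'\times\mathcal S''$, we write $q'$ and $q''$ for pmfs on the two factors. The jammer may correlate the two components.

**Corollary 7.** In each of the following cases, $\mathsf R_{\rm low}=\mathbb C^\star(\mathcal L)=\mathsf R_{\rm up}$.

1) If $Y_1=\phi(X,X_1)$ for a function $\phi$ that does not depend on the state, then

$$\mathbb C^\star(\mathcal L)=\max_{p(x,x_1)}\min_q\min\{I_q(X,X_1;Y),\ H(Y_1|X_1)+I_q(X;Y|X_1,Y_1)\}.$$

2) If $X=(X',X'')$ ranges over a product alphabet and $W=W(y|x',x_1,s')\,W(y_1|x'',x_1,s'')$, then

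$$\mathbb C^\star(\mathcal L)=\max_{p(x_1)p(x'|x_1)p(x''|x_1)}\min\Big\{\min_{q'}I_{q'}(X',X_1;Y),\ \min_{q''}I_{q''}(X'';Y_1|X_1)+\min_{q'}I_{q'}(X';Y|X_1)\Big\}.$$

3) If $Y=(Y',Y'')$, $W=W(y',y_1|x,s')\,W(y''|x_1,s'')$, and $Y_1=\phi(X,Y')$ for a fixed function $\phi$, then

$$\mathbb C^\star(\mathcal L)=\max_{p(x)}\min_{q'}\min\{I_{q'}(X;Y')+C_1,\ I_{q'}(X;Y',Y_1)\},$$

where $C_1=\max_{p(x_1)}\min_{q''}I_{q''}(X_1;Y'')$.

See Appendix G for the proof. Without a state, the three parts reduce to the theorems of [3], [4] and [5]. The case $|\mathcal S'|=1$ of part 2 is the random code statement of [12, Lemma 10].

## Appendix A: Proof of Lemma 1

We use the compound channel coding theorem [22]. For any family of discrete memoryless channels with common finite alphabets, it states that deterministic codes achieve every rate below $\max_p\inf I(X;Y)$, with error tending to zero uniformly over the family.

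Fix $f_1^k$, and let the relay restart this strategy every $k$ symbols. This produces a compound channel from $\mathcal X^k$ to $\mathcal Y^k$, indexed by $q$. Hence $\mathbb C(\mathcal L^{\mathcal P})\ge\mathsf R_\infty$.

To prove (2), let $F$ be the relay strategy selected by $\Gamma$. It takes finitely many values. Given $(X^n,F)$, the output $Y^n$ is independent of $(M,\Gamma)$, so

$$I_q(M;Y^n|\Gamma)\le I_q(M,\Gamma;Y^n|F)\le I_q(X^n;Y^n|F).$$

For a large integer $\nu$, concatenate $\lfloor\nu\Pr(F=\varphi)\rfloor$ uses of each strategy $\varphi$, with independent inputs distributed as $X^n$ given $F=\varphi$. This is a deterministic relay strategy of length at most $\nu n$. Its mutual information is at least $\nu I_q(X^n;Y^n|F)-c$, where $c$ depends on neither $\nu$ nor $q$. Therefore

$$\nu n\mathsf R_\infty\ge\nu\inf_qI_q(X^n;Y^n|F)-c,$$

and $\nu\to\infty$ gives (2).

Finally, (2) and Fano's inequality give $\mathbb C^\star(\mathcal L^{\mathcal P})\le\mathsf R_\infty$. ∎

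## Appendix B: Proof of Lemma 2

Inequality (6) and the chain rule give $\mathsf R_{DF}\le\mathsf R_{\rm low}$. For any $q_0$, choosing $V=V_{q_0}$ and $q=q_0$ in (3) gives $\mathsf R_{\rm up}\le\max_pc_{q_0}(p)$. Hence $\mathsf R_{\rm up}\le\mathsf R_{CS}$. The two inner inequalities remain.

### A. Lower Bound

We construct a random encoder and relay strategy that do not depend on $q$. The decoder may depend on $q$, because it is used only to bound the mutual information in (2).

Fix $p(t,u,x)$, a policy, and a positive rate $R$ below the minimum in (5). Choose $R_0=0$ if $\inf_qA_0=0$, and otherwise choose $R_0>0$ slightly below $\inf_qA_0$. For some $\eta>0$, every pair $(q,\theta_{V_q})$ then satisfies

$$R+3\eta<\min\{R_0+A_1,\ R_0+A_2,\ A_3\},\qquad\text{and}\quad R_0+2\eta<A_0\ \text{ if }R_0>0.\tag{10}$$

Call a setting $\theta$ *good for $q$* if $(q,\theta)$ satisfies (10).

*Training.* For fixed $\theta$, the pmfs $q$ for which $\theta$ is not good form a compact set. Its image under $q\mapsto V_q$ is compact. Thus

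$$O_\theta=\{V\in\mathcal V:\ \theta\text{ is good for every }q\text{ with }V_q=V\}$$

is open in $\mathcal V$. Since $V\in O_{\theta_V}$ and $\mathcal V$ is compact, finitely many sets $O_{\theta_1},\dots,O_{\theta_d}$ cover $\mathcal V$. There is also a $\rho>0$ such that every ball of radius $\rho$ in $\mathcal V$ lies in one of them.

The terminals begin by sending each pair $(x,x_1)$ exactly $\lceil\sqrt n\rceil$ times. The relay finds a point of $\mathcal V$ nearest to its empirical channel, and selects an index $J$ such that $O_{\theta_J}$ contains the $\rho$-ball about that point. By Chebyshev's inequality, $\theta_J$ is good for the true $q$ with probability $1-o(1)$, uniformly in $q$. We condition on such a value of $J$. It is independent of the message, the codebooks and the later channel noise.

*Codebook Generation.* There are $B$ blocks of length $n$ and $\lceil2^{nBR}\rceil$ messages. For each message $m$ and block $b$, draw an independent uniform bin index $w_b(m)\in[1:\lceil2^{nR_0}\rceil]$. Write $w^b=(w_1,\dots,w_b)$, and write $\mathbf z^b$ for a sequence of $b$ words in $\hat{\mathcal Y}_1^n$. For every $b$ and all values of the arguments, generate:

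- $\mathbf t_b(w^{b-1})$ from $p(t)$;
- $\mathbf u_b(w^b)$ from $p(u|t)$, given $\mathbf t_b(w^{b-1})$;
- $\mathbf x_b(m)$ from $p(x|t,u)$, given $\mathbf t_b(w^{b-1}(m))$ and $\mathbf u_b(w^b(m))$;
- $\mathbf x_{1,b}(w^{b-1},\mathbf z^{b-1})$ from $p(x_1|t)$, given $\mathbf t_b(w^{b-1})$;
- an exponential random variable $E_b(w^b,\mathbf z^b)$ of mean one.

Words are drawn memorylessly, and all draws are independent given the words on which they are conditioned. The last two items are generated separately for each of the $d$ settings. Together, these variables form $\Gamma$.

*Encoding.* The sender transmits $\mathbf x_b(M)$ in block $b$.

*Relay Encoding.* Using its earlier decisions, the relay transmits $\mathbf x_{1,b}(w^{b-1},\mathbf z^{b-1})$ and receives $\mathbf y_{1,b}$. If $R_0>0$, it takes $w_b$ to be the unique index for which the empirical mutual information satisfies

$$\hat I\big(\mathbf u_b(w^b);\,\mathbf x_{1,b},\mathbf y_{1,b}\,\big|\,\mathbf t_b\big)>R_0+\eta.$$

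If there is no unique such index, or if $R_0=0$, it sets $w_b=1$. It then selects

$$\mathbf z_b=\arg\min_{\mathbf z}\ \frac{E_b(w^b,\mathbf z^{b-1},\mathbf z)}{p^n(\mathbf z|\mathbf t_b,\mathbf u_b,\mathbf x_{1,b},\mathbf y_{1,b})}.\tag{11}$$

The ratios are independent exponential variables whose rates are the denominators. Hence $\mathbf z_b$ has exactly the conditional pmf in the denominator, and the minimum is exponential with mean one.

*Decoding.* Call a tuple of words *typical* if, for every subtuple, $-\frac1n\log$ of its probability under the $n$-fold product of (4) is within $\eta/4$ of the corresponding entropy. A candidate $(m,\mathbf z^B)$ specifies codebook entries in every block. It *passes* block $b$ if $(\mathbf t_b,\mathbf u_b,\mathbf x_b,\mathbf x_{1,b},\mathbf z_b,\mathbf y_b)$ is typical and

$$E_b(w^b(m),\mathbf z^b)\le\beta:=2^{-n(H_q(\hat Y_1|T,U,X_1,Y_1)-\eta)}.$$

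The decoder is given $q$ and $J$. It looks for a unique message having a candidate that passes all blocks.

*Analysis of Probability of Error.* Consider the ideal system in which the relay always proceeds with the correct bin $w_b(M)$. The real system agrees with it until the first wrong bin decision. In the ideal system, the words actually used in each block are i.i.d. according to (4).

Suppose $R_0>0$. Since $I_q(U;X_1,Y_1|T)=A_0$, the correct bin passes the relay's test with probability $1-o(1)$. For a wrong bin, $\mathbf u_b$ is independent of $(\mathbf x_{1,b},\mathbf y_{1,b})$ given $\mathbf t_b$. It falls in any given conditional type class with probability at most $2^{-n\hat I}$. A union bound over types and bins shows that a wrong bin passes with probability at most $\mathrm{poly}(n)\,2^{-n\eta}$.

The true candidate passes each block with probability $1-o(1)$, by Chebyshev's inequality and the distribution of the minimum in (11). These estimates are uniform in $q$. Indeed, entropy is uniformly continuous, and the variance of a log-probability is bounded in terms of the alphabet size.

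Now fix $m\ne M$. Let $j$ be the first block with $w_j(m)\ne w_j(M)$. For a candidate with message $m$, let $i\le j$ be the first block in which its pair $(w_i,\mathbf z_i)$ differs from the true pair. Either index is $B+1$ if there is no such block. A given value of $j$ has probability at most $2^{-n(j-1)R_0}$.

Condition on the bins, the channel outputs, and all codebook entries used by the ideal system, including those compared in (11). The remaining entries, which we call *fresh*, keep their generating distributions and are independent across blocks. There are three cases.

(a) If $b<i$, only $\mathbf x_b(m)$ is fresh. At most $2^{n(H_q(X|T,U,X_1,\hat Y_1,Y)+\eta/2)}$ words complete a typical tuple, and each has probability at most $2^{-n(H(X|T,U)-\eta/2)}$. Since $I(X;X_1|T,U)=0$, the block is passed with probability at most $2^{-n(A_1-\eta)}$.

(b) If $i<b<j$, then $\mathbf x_b$, $\mathbf x_{1,b}$ and $E_b$ are fresh. Using $\Pr(E_b\le\beta)\le\beta$, the probability of passing, summed over $\mathbf z_b$, is at most

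$$2^{n(H_q(X,X_1,\hat Y_1|T,U,Y)+\eta/2)}\ 2^{-n(H(X,X_1|T,U)-\eta/2)}\ \beta=2^{-n(A_2-2\eta)}.$$

The equality uses $\Delta=H_q(\hat Y_1|T,U,X,X_1,Y)-H_q(\hat Y_1|T,U,X_1,Y_1)$, which follows from (4).

(c) If $b>j$, then $\mathbf t_b$ and $\mathbf u_b$ are fresh too. The same count, with $I_q(T,U,X,X_1;Y)=I_q(X,X_1;Y)$, gives $2^{-n(A_3-2\eta)}$.

In blocks $i$ and $j$, bound the sum over $\mathbf z_b$ by $|\hat{\mathcal Y}_1|^n$. Distribute the probability of $j$ as one factor $2^{-nR_0}$ for each block $b<j$. By (10), every block other than $i$ and $j$ then contributes at most $2^{-n(R+\eta)}$. Summing over $m,i,j$, a wrong message passes with probability at most

$$(B+1)^2\,2^{nBR}\,|\hat{\mathcal Y}_1|^{2n}\,2^{-n(B-2)(R+\eta)}.$$

This tends to zero once $B$ is fixed with $(B-2)\eta>2R+2\log|\hat{\mathcal Y}_1|$.

The total length is $n'=nB+O(\sqrt n)$. Since $H(J)\le\log d$, Fano's inequality gives

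$$\inf_qI_q(M;Y^{n'}|\Gamma)\ge(1-o(1))\,nBR-1-\log d.$$

Lemma 1 now yields $R\le\mathsf R_\infty=\mathbb C(\mathcal L^{\mathcal P})$. ∎

### B. Upper Bound

Take a deterministic code of rate $R$ with error at most $\varepsilon$ for every $q$, and let

$$p_q(x,x_1)=\frac1n\sum_{i=1}^n\Pr\nolimits_q(X_i=x,\ X_{1,i}=x_1).$$

The channel is memoryless and $X_{1,i}$ is a function of $Y_1^{i-1}$. The chain rule therefore gives the usual cutset inequalities [2],

$$I_q(M;Y^n)\le\sum_iI_q(X_i,X_{1,i};Y_i),\qquad I_q(M;Y^n,Y_1^n)\le\sum_iI_q(X_i;Y_i,Y_{1,i}|X_{1,i}).$$

By Fano's inequality and concavity,

$$(1-\varepsilon)R-\frac1n\le c_q(p_q)\qquad\text{for all }q.\tag{12}$$

The $x$-marginal of $p_q$ does not depend on $q$, because $X^n=f(M)$. Moreover,

$$\Pr\nolimits_q(y_1^n|m)=\prod_iV_q\big(y_{1,i}\,|\,f_i(m),f_{1,i}(y_1^{i-1})\big),$$

so $p_q$ depends on $q$ only through $V_q$. Thus $p_q(x,x_1)=p(x)\,p_{V_q}(x_1|x)$. Substituting these choices in (3) gives $(1-\varepsilon)R-1/n\le\mathsf R_{\rm up}$. ∎

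## Appendix C: Proof of Lemma 3

We call the given code the *inner code* and identify its message set with $\mathbb Z_K$. One execution of it is a *session*. We run sessions at $L$ different speeds. Random ordering makes each step of a session behave, on average, as if its state were drawn from the local state type. At most speeds, that type changes little during the life of a session. An outer code corrects the sessions that fail.

### A. Code Construction

*Schedule.* Fix integers $L$ and $N$. A *cell* consists of $LN$ consecutive channel uses, and a *frame* consists of $k^L$ consecutive cells. For each *level* $\ell\in[1:L]$, partition the frame into *runs* of $k^\ell$ consecutive cells. Partition each such run into $k$ *stages* of $k^{\ell-1}$ consecutive cells.

Assign $Nk^{\ell-1}$ sessions to each run of level $\ell$. Every level then has $Nk^{L-1}$ sessions per frame. The terminals schedule them with fresh common randomness, as follows.

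1. At the start of each stage, the sessions of its run are split uniformly at random into groups of size $N$, one group for each cell of the stage.
2. Each cell thereby receives $N$ sessions from every level. These $LN$ sessions are served in a uniformly random order, with one channel use each.

Every channel use serves one session, and every session is served once in each stage of its run.

*Encoding and Relaying.* When a session is served in stage $j$, the sender transmits the $j$th letter of that session's codeword. The relay applies $f_{1,j}$ to the $j-1$ symbols it has received in that session. These symbols arrived in earlier stages, so the relay is strictly causal.

*Outer Code.* Use $F$ frames, containing $G=FLNk^{L-1}$ sessions and $kG$ channel uses. A Hamming ball of radius $8\varepsilon G$ in $\mathbb Z_K^G$ has at most $2^GK^{8\varepsilon G}$ points. A greedy choice therefore gives a code with minimum distance greater than $8\varepsilon G$ and at least

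$$2^{-G}K^{(1-8\varepsilon)G}\tag{13}$$

words. The sender maps its message to a word of this code and adds a uniform mask in $\mathbb Z_K^G$, taken from $\Gamma$. The resulting symbols are the inner messages. They are independent and uniform for every outer message.

*Decoding.* The destination decodes every session, subtracts the mask, and finds a nearest outer codeword. It succeeds if at most $4\varepsilon G$ sessions fail.

### B. Empirical Behavior of a Run

Fix the outer message and the jammer. We may assume the jammer is deterministic, by conditioning on its private randomness. Also condition on all earlier frames.

Reveal the masks at the start of the frame, and each split at the start of its stage. Reveal the identity of each served session just after the state of that channel use is chosen, and then reveal the channel outputs. Everything the jammer observes is a function of the revealed history. Given this history, the next state is determined, and the next session is uniform among those not yet served in the cell.

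The *transcript* of a session after $j$ steps consists of its inner message and its first $j$ output pairs $o=(y,y_1)$. It lies in $\Omega_j=\mathbb Z_K\times(\mathcal Y\times\mathcal Y_1)^j$. A transcript $\omega\in\Omega_{j-1}$ determines the next input pair $\xi(\omega)$. Let $P_j^q$ be the Markov kernel that extends $\omega$ to $(\omega,o)$ with probability $W_q(o|\xi(\omega))$.

Fix a run. Let $\tau_j$ be the empirical distribution of its transcripts after stage $j$. Let $q_j$ be the type of the states over *all* channel uses in that stage, including those serving other levels. Both are random. We claim that

$$\mathbb E\big\|\tau_j-\tau_{j-1}P_j^{q_j}\big\|_1\le\delta:=3|\mathcal S||\Omega_k|\sqrt{L/N}.\tag{14}$$

Fix $\omega,s,o$ and a cell of stage $j$, and let $\hat q$ be the state type of this cell. Call a session in the cell *marked* if it belongs to the run and has transcript $\omega$ at the start of the stage. Define three counts:

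- $n_1$ is the number of marked sessions;
- $n_2$ is the number of these that are served in state $s$;
- $n_3$ is the number of the latter whose output pair is $o$.

We use the fact that the mean of $v$ samples drawn without replacement from a $\{0,1\}$-valued population has variance at most $1/(4v)$.

First, the group assigned to the cell is a uniform $N$-subset of the run's sessions. Hence

$$\mathbb E|n_1-N\tau_{j-1}(\omega)|\le\tfrac12\sqrt N.\tag{15}$$

Second, index the uses of the cell by $t\in[1:LN]$. Let $a_t$ indicate that the session served at time $t$ is marked, and let $b_t=\mathbf 1\{S_t=s\}$. Let $\bar a_t$ be the fraction of marked sessions among those not served before time $t$. Then

$$n_2-n_1\hat q(s)=\sum_tb_t(a_t-\bar a_t)+\sum_tb_t(\bar a_t-\bar a_1).$$

Given the history before time $t$, the value $b_t$ is known and $a_t$ has mean $\bar a_t$. The first sum is therefore a martingale with second moment at most $LN/4$. The unserved sessions form a uniform subset of size $v=LN-t+1$, so $\mathbb E|\bar a_t-\bar a_1|\le1/(2\sqrt v)$. Consequently,

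$$\mathbb E|n_2-n_1\hat q(s)|\le\tfrac12\sqrt{LN}+\sum_{v=1}^{LN}\frac1{2\sqrt v}\le\tfrac32\sqrt{LN}.\tag{16}$$

Third, by memorylessness,

$$n_3-n_2W(o|\xi(\omega),s)=\sum_ta_tb_t\big(\mathbf 1\{(Y_t,Y_{1,t})=o\}-W(o|\xi(\omega),s)\big)$$

is a sum of martingale differences. Its second moment is at most $\mathbb E n_2/4\le N/4$. Combining this with (15) and (16) gives

$$\mathbb E\Big|\frac{n_3}N-\tau_{j-1}(\omega)\,\hat q(s)\,W(o|\xi(\omega),s)\Big|\le3\sqrt{L/N}.$$

Sum over $s$ and average over the cells of the stage. The two terms become $\tau_j(\omega,o)$ and $(\tau_{j-1}P_j^{q_j})(\omega,o)$. Summing over $(\omega,o)$ proves (14).

Let $\upsilon$ be the uniform pmf on $\mathbb Z_K$. The run has at least $N$ independent uniform inner messages, so $\mathbb E\|\tau_0-\upsilon\|_1\le|\Omega_0|/(2\sqrt N)\le\delta$. Markov kernels contract the $\ell_1$ distance. Applying this fact and the triangle inequality for each realization, we obtain

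$$\mathbb E\big\|\tau_k-\upsilon P_1^{q_1}\cdots P_k^{q_k}\big\|_1\le(k+1)\delta.\tag{17}$$

Whether a session fails is a function of its final transcript. For fixed $q_1,\dots,q_k$, the probability of failure under $\upsilon P_1^{q_1}\cdots P_k^{q_k}$ is the error probability of the inner code with state distribution $q_1\times\dots\times q_k$.

Let $\bar q=\frac1k\sum_jq_j$ be the state type of the run. The inner code has error at most $\varepsilon$ when the states are i.i.d. with pmf $\bar q$. By Pinsker's inequality, the total variation distance between these two state distributions is at most $\sqrt D$, where

$$D=\sum_{j=1}^kD(q_j\|\bar q)=kH(\bar q)-\sum_{j=1}^kH(q_j).\tag{18}$$

By (17), the expected fraction of failed sessions in the run is at most

$$\varepsilon+\mathbb E\sqrt D+(k+1)\delta.\tag{19}$$

### C. Averaging over the Levels

Fix any realization of the states in the frame. For $0\le\ell\le L$, partition the frame into intervals of $k^\ell$ cells, and let $H_\ell$ be the average entropy of their state types. By (18), the average of $D$ over the runs of level $\ell$ is $k(H_\ell-H_{\ell-1})$.

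All levels have equally many sessions, as do all runs within a level. The average of $D$ over the sessions of the frame therefore telescopes:

$$\frac1L\sum_{\ell=1}^Lk(H_\ell-H_{\ell-1})=\frac{k(H_L-H_0)}L\le\frac{k\log|\mathcal S|}L.$$

This is an entropy form of the local repetition lemma [16]. It holds for every state sequence, however the jammer produced it.

By (19) and Jensen's inequality, the expected fraction of failed sessions in the frame is at most

$$\varepsilon+\sqrt{\frac{k\log|\mathcal S|}L}+(k+1)\delta.$$

Choose $L$ so that the second term is at most $\varepsilon$. Then choose $N$ so that the third is at most $\varepsilon$.

The failure fraction of each frame lies in $[0,1]$ and has conditional mean at most $3\varepsilon$ given the earlier frames. By the Azuma–Hoeffding inequality, more than $4\varepsilon G$ sessions fail with probability at most $e^{-2\varepsilon^2F}$.

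The frame length is fixed, so this bound is exponential in the blocklength. The rate follows from (13). Other blocklengths are handled by leaving less than one frame unused. ∎

## Appendix D: Proof of Theorem 4

The ordering of the three jammer models and Lemma 1 give

$$\mathbb C^\star(\mathcal L^{\rm obs})\le\mathbb C^\star(\mathcal L)\le\mathbb C^\star(\mathcal L^{\mathcal P})=\mathbb C(\mathcal L^{\mathcal P})=\mathsf R_\infty.$$

Conversely, let $0<R<\mathbb C(\mathcal L^{\mathcal P})$. For every $\varepsilon\in(0,\frac18)$ and all large $k$, there is a code for $\mathcal L^{\mathcal P}$ with length $k$, at least $2^{kR}$ messages, and error at most $\varepsilon$. Lemma 3 gives

$$\mathbb C^\star(\mathcal L^{\rm obs})\ge(1-8\varepsilon)R-\frac1k.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (8). Lemma 2 then gives (9). ∎

## Appendix E: Proof of Corollary 5

It suffices to convert a random code of length $k$, with error at most $\varepsilon$ for every i.i.d. state, into a code for the strongest jammer. There are finitely many deterministic codes with this length and these message sets. We may therefore regard the random code as a pmf $\mu$ on a finite set.

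Use the schedule of Appendix C. Give each message its own outer code and mask, and draw an independent code index from $\mu$ for each session. The initial transcript now consists of this index and all the inner messages, and $\upsilon$ is their joint distribution. Each step appends the outputs of all nodes. A session fails if any demanded message is decoded incorrectly.

The transcript sets are finite, a transcript determines the next inputs of all nodes, and the final transcript determines failure. These are the only structural properties used in (14)–(19). Hence, except with exponentially small probability, at most $4\varepsilon G$ sessions fail and all outer decoders succeed. A message of inner rate $R_i$ is sent at rate at least $(1-8\varepsilon)R_i-1/k$. Let $k\to\infty$ and $\varepsilon\to0$. ∎

## Appendix F: Analysis of Examples 1 and 2

### A. Example 1

The relay output is uniform for all inputs and states. Hence $\mathcal V$ is a single point and $I_q(U;Y_1|X_1)=0$. At $q=0$, we also have $I_q(X;Y|U,X_1)=0$. Thus $\mathsf R_{DF}=0$.

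The two cut values are

$$I_q(X,X_1;Y)=(1-q)H(X_1)+qH(X'),$$
$$I_q(X;Y,Y_1|X_1)=(1-q)H(X''|X_1)+qH(X|X_1).$$

Let $\alpha=\Pr(X''\ne0)$. Evaluating the first at $q=1$ and the second at $q=0$ gives

$$\mathsf R_{\rm up}\le\max_\alpha\big[h(\alpha)+r\min\{1-\alpha,\alpha\}\big]=1+\frac r2.$$

Now let $X_1$ be uniform and independent of $X$, and let the nonzero component of $X$ be uniform given its position. The cut values become

$$(1-q)r^2+q\big(h(\alpha)+(1-\alpha)r\big)\qquad\text{and}\qquad h(\alpha)+r\big(\alpha+q(1-\alpha)\big).\tag{20}$$

For $\alpha=\frac12$, both are at least $1+r/2$ for all $q$. Since $Y_1$ is a function of $(X,Y)$, (7) gives $\mathsf R_{\rm low}\ge1+r/2$.

Finally, fix $q$ and apply Lemma 2 and (7) to the single-state channel $W_q$. With $\alpha=\min\{1,(1-q)r\}$, both expressions in (20) are at least

$$r\big(\alpha+q(1-\alpha)\big)=r-r(1-q)(1-\alpha)=r-\alpha(1-\alpha)\ge r-\tfrac14.$$

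Hence $\max_pc_q(p)\ge C(W_q)\ge r-\frac14$ for every $q$. ∎

### B. Example 2

Put $a(q)=(1-q)a_0+qa_1$ and $d(q)=(1-q)d_0+qd_1$. If $\lambda=\Pr(X_1=*)$, then

$$c_q(p)\le\min\{h(\lambda)+(1-\lambda)d(q),\ \lambda a(q)\}.\tag{21}$$

Equality holds when $X$ is uniform and independent of $X_1$, and $X_1$ is uniform given $X_1\ne*$.

The relay output includes $S$, so $V_q$ determines $q$. A policy may therefore use the maximizing $\lambda$ for each $q$. Take $U=X$ uniform, with $T$ and $\hat Y_1$ constant. Then

$$A_0=\lambda a(q),\qquad A_1=0\le A_2,\qquad A_3=h(\lambda)+(1-\lambda)d(q).$$

Thus $\mathsf R_{\rm low}\ge\mathsf R_{CS}$, and (9) gives equality.

We have $a(q)+d(q)=r+r^2$. The product $a(q)d(q)$ is concave in $q$ and equals $r^3$ at both endpoints. Choosing $\lambda=d(q)/(a(q)+d(q))$ gives $\mathsf R_{CS}\ge r^2/(r+1)>r-1$.

On the other hand, (21) at $q=0$ and $q=1$ gives

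$$\min_qc_q(p)\le\min\{\lambda r,\ 1+(1-\lambda)r\}\le\frac{r+1}2.$$

Finally, $\mathsf R_{DF}\le\max_p\min_qc_q(p)$ holds for every channel, by the chain rule and the inequality

$$I_q(U;Y_1|X_1)+I_q(X;Y|U,X_1)\le I_q(X;Y,Y_1|X_1).$$

This completes the analysis. ∎

## Appendix G: Proof of Corollary 7

By (9), it suffices to show that each stated expression is at most $\mathsf R_{\rm low}$ and at least $\mathsf R_{\rm up}$.

### A. Achievability Proof

For part 1, take $U=\phi(X,X_1)$ in (6).

For part 2, take $U=X''$ in (6), with $X'$ and $X''$ conditionally independent given $X_1$. For any $q$ with marginals $q'$ and $q''$, the three information terms in (6) equal $I_{q'}(X',X_1;Y)$, $I_{q''}(X'';Y_1|X_1)$ and $I_{q'}(X';Y|X_1)$.

For part 3, use (7) with a pmf $p(x_1)$ that attains $C_1$. Since the inputs are independent, every $q$ with marginals $q'$ and $q''$ satisfies

$$I_q(X,X_1;Y)\ge I_{q'}(X;Y')+I_{q''}(X_1;Y'')\ge I_{q'}(X;Y')+C_1,$$
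$$I_q(X;Y,Y_1|X_1)\ge I_{q'}(X;Y',Y_1).$$

### B. Converse Proof

We use Sion's theorem [23]: maximum and minimum may be interchanged for a continuous function on a product of compact convex sets that is quasi-concave in the maximizing variable and quasi-convex in the minimizing variable.

In part 1, $\mathcal V$ is a single point, so $\mathsf R_{\rm up}=\max_p\min_qc_q(p)$. The claim follows from

$$I_q(X;Y,Y_1|X_1)=H(Y_1|X_1)+I_q(X;Y|X_1,Y_1).$$

In part 2, the channel $V_{q'\times q''}$ does not depend on $q'$. Under $q'\times q''$, the two outputs are conditionally independent given the inputs. The second cut value is then at most $I_{q''}(X'';Y_1|X_1)+I_{q'}(X';Y|X_1)$. Thus (3) gives $\mathsf R_{\rm up}\le\min_{q''}\max_p\Phi(p,q'')$, where

$$\Phi(p,q'')=\min\Big\{\min_{q'}I_{q'}(X',X_1;Y),\ I_{q''}(X'';Y_1|X_1)+\min_{q'}I_{q'}(X';Y|X_1)\Big\}.$$

This function is continuous, and it is concave in $p(x',x'',x_1)$. As a function of $q''$, it is the minimum of a constant and a convex function, hence quasi-convex. Sion's theorem interchanges $\min_{q''}$ and $\max_p$. Since $\Phi$ depends on $p$ only through the marginals of $(X',X_1)$ and $(X'',X_1)$, the maximum may be restricted to the stated form.

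In part 3, Sion's theorem gives a pmf $q''_*$ such that $I_{q''_*}(X_1;Y'')\le C_1$ for all $p(x_1)$. Under $q=q'\times q''_*$, the channel $W_q$ is a product of two channels. For every $p(x_1|x)$, therefore,

$$I_q(X,X_1;Y)\le I_{q'}(X;Y')+C_1,$$
$$I_q(X;Y,Y_1|X_1)=I_{q'}(X;Y',Y_1|X_1)\le I_{q'}(X;Y',Y_1).$$

The right-hand sides depend only on $p(x)$ and $q'$. Choosing $V=V_q$ in (3) and minimizing over $q'$ completes the proof. ∎
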